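# Tree-Node-Fix Can Need $2^{n^{\Omega(1)}}$ Sweeps from the Empty Graph, Even under Inverse-Polynomial Noise

Claude

*Autonomous unpublished manuscript*

*Tree-Node-Fix learns an entailment graph by re-attaching one node at a time until no re-attachment helps. Each step takes linear time, but no polynomial bound on the number of steps is known. Since the edge weights are noisy classifier scores, one would hope to obtain such a bound by smoothed analysis. In this article we show that this is impossible. For every distribution of sufficiently small inverse-polynomial noise, there are weights on $n$ nodes such that the algorithm, run on the perturbed weights, makes $2^{n^{\Omega(1)}}$ sweeps with high probability. The run starts from the empty graph, visits the nodes in their input order, and uses exact arithmetic, so no choice is left to an adversary who sees the noise. In the same setting, predicting one edge of the output is PSPACE-hard under randomized reductions. The proof makes the search measure its own noise and then cancel it.*

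## 1. Introduction

Systems that answer questions or extract facts from text rely on entailment rules such as *X acquire Y* $\Rightarrow$ *X own Y*. Such rules can be learned jointly, by scoring every ordered pair of predicates and seeking a transitive graph of large total score. Berant et al. (2015) scaled this approach to 20,000 predicates with **Tree-Node-Fix** (TNF), a local search over tree-like graphs. A sweep of TNF over all nodes takes quadratic time, and they observed convergence within five to ten sweeps. Their complexity analysis assumes a bound on the number of sweeps.

A worst-case counterexample would say little about this observation. Weights in $[-1,1]$ give an objective of at most $n^2$, so an exponentially long run needs exponentially small improvements. These require cancellations among the weights, and noise should destroy such cancellations. This reasoning has been made rigorous for many local search algorithms. For TNF it is false.

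**Theorem 1**
There are constants $C,c>0$ such that the following holds for all large $n$. For every distribution of $n\times n$ matrices $\xi$ with entries in $[-n^{-C},n^{-C}]$, there are weights $w\in[-1,1]^{n\times n}$ such that, with probability at least $1-n^{-c}$, TNF makes at least $2^{n^c}$ sweeps on $w+\xi$. Here TNF starts from the empty graph, visits the nodes cyclically in the order $1,\dots,n$, and uses exact arithmetic.

The theorem covers independent uniform noise and, up to a negligible tail probability, Gaussian noise of standard deviation $n^{-C-1}$. It also applies to Tree-Node-and-Component-Fix, which begins by running TNF to convergence. Our second result shows that the long run is unlikely to have a shortcut.

**Theorem 2**
There is a randomized polynomial-time reduction from a quantified Boolean formula to weights $w\in[-1,1]^{n\times n}$ and an edge $e$ with the following property. For every fixed $\xi$ with entries in $[-n^{-C},n^{-C}]$, with probability at least $1-n^{-c}$ over the reduction, TNF (run on $w+\xi$ as in Theorem 1) outputs a graph containing $e$ if and only if the formula is true.

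Real weights are generated and read to whatever precision is requested. Consequently, unless $\mathrm{PSPACE}=\mathrm{BPP}$, no polynomial-time algorithm predicts a given edge of the output with probability $2/3$, for all $w$, under uniform noise of this magnitude.

The construction has two parts. First, we show that re-attachments can simulate a Turing machine for about $2^\ell$ steps, provided that certain subtrees have total weights prescribed to about $\ell$ ternary digits. Second, we let the search assemble these subtrees itself. It compares sums of perturbed weights, infers their digits, and solves subset-sum problems to reach the prescribed totals. At precision $\ell$, these problems take about $3^{\ell/2}$ steps, which is less than $2^\ell$. Thus a machine of a given precision runs long enough to build a more precise one.

Section 2 reviews TNF and related work. Section 3 shows how to program re-attachments. Section 4 shows how to overcome the noise and proves the theorems. Section 5 concludes, and the Appendix contains the subset-sum algorithm.

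## 2. Background

### 2.1 Global Learning by Re-attachment

Berant, Dagan, and Goldberger (2012) formulated rule learning as maximizing $\sum_{(u,v)\in E}w(u,v)$ over transitive graphs. TNF (Berant et al. 2012, 2015) searches among the **forest-reducible** ones, which become forests after contracting strongly connected components and taking the transitive reduction. Related node-moving heuristics are used for quasi-threshold editing (Brandes et al. 2015) and for preordering (Irmai, Moeller, and Andres 2025).

**Re-attaching** $v$ replaces the edges at $v$ by a best set that keeps the graph transitive and forest-reducible. The graph is left unchanged if it is already a best choice, and other ties may be broken arbitrarily. A **sweep** re-attaches every node once. TNF stops after a sweep that changes nothing.

Our graphs will be acyclic, so each is the ancestor relation of a forest, with $(u,v)\in E$ when $u$ is a descendant of $v$. Re-attachment then takes the following form. Delete $v$ and pass its children to its parent. Choose a new parent $p$ and let $v$ adopt some children of $p$, or make $v$ a root and let it adopt some roots. Only edges incident to $v$ change.

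### 2.2 Smoothed Analysis of Local Search

With worst-case weights, local search can take exponential time, and predicting its output can be PSPACE-hard (Papadimitriou, Schäffer, and Yannakakis 1990). **Smoothed analysis** (Spielman and Teng 2004) instead seeks a bound that is polynomial in the input size and the inverse noise level. Such bounds hold for 2-Opt (Englert, Röglin, and Vöcking 2014), for $k$-means (Arthur, Manthey, and Röglin 2011), and for single-node moves in Max-Cut on complete graphs (Angel et al. 2017). For Max-Cut on arbitrary graphs there are quasi-polynomial bounds (Etscheid and Röglin 2017; Chen et al. 2020).

Two lower bounds are closest to ours. Michel and Scott (2023) showed that perturbed Max-Cut instances can have improving sequences of length $2^{\Omega(\sqrt n)}$ when three nodes may move at once. The moves in these sequences are chosen adversarially. Christ and Yannakakis (2023) proved superpolynomial smoothed lower bounds for policy iteration, where values depend non-linearly on the perturbed probabilities.

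To our knowledge, Theorem 1 is the first superpolynomial smoothed lower bound for a local search whose objective is a sum of the perturbed weights and whose start and move rule are fixed in advance.

## 3. Programming Node Re-attachment

We define an allocation game, show that TNF can conduct experiments on it, and then show that the game can compute.

### 3.1 An Allocation Game

A **game** has arenas, players, blocks, and items. Each block lies in one arena and has its own items and a set of players called its **users**. We assume at least two arenas, each with at least two blocks. Each item is present or absent.

Player $v$ has a bonus $\pi(v,p)$ for each arena $p$. The value of a block $e$ to a user $v$ is a constant $c(v,e)$ plus the values $y(v,i)$ of the items $i$ present in $e$.

On its turn, a player releases the blocks it holds. The value of an arena is then its bonus plus the positive values of the unheld blocks that the player uses there. The player enters a best arena and takes those blocks. In a **round**, the participating players take turns in a fixed order.

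An **experiment** specifies the participants, a set $Y$ of items, and two **signals** of the form "participant $v$ is in one of these arenas." It starts with no block held and a given set of items present. The items of $Y$ are removed after the first round. Play ends after the first round at whose end a signal holds, and the outcome is the index, 0 or 1, of such a signal.

A **program** is a sequence of NAND gates and experiments, each producing a bit. The constant 1 is available. The items initially present in an experiment are specified by earlier bits, and everything else about it is fixed.

### 3.2 Running Programs in a Forest

**Proposition 1**
Consider a game whose numbers are bounded in absolute value by $R\ge1$, and a program. For every $n$ above a polynomial in their sizes, we can construct weights on $n$ nodes, bounded by $Rn^{20}$, with the following property. Under any perturbation of magnitude $\sigma\le n^{-3}$, TNF from the empty graph executes the program, using one sweep per round. The game it plays has bonuses and item values shifted by at most $\sigma$ and block constants shifted by at most $2\sigma$. These shifts depend only on the perturbation. If the program finishes, the output contains a designated edge exactly when the last bit is 1.

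**Proof**
*Steps.* We rewrite the program as gate steps and read steps. Step $t\ge1$ has two **step nodes**, $(t,0)$ and $(t,1)$. Step 0 has only $(0,1)$. A step node may **pull** or **push** other nodes, and $(0,1)$ pushes all items and players. An experiment becomes the following sequence:

1. For each item, gate steps copy its presence bit. In the last of them, node 1 pulls the item and node 0 pushes it.
2. A gate step follows, both of whose nodes pull the participants and push $Y$.
3. A read step $t$ follows. It has two new **flag** nodes $f_{t,0},f_{t,1}$, one for each signal.
4. A final gate step pushes all players and both flags.

*Nodes and weights.* There is a node for each arena, player, block, and item. We add one **hub**, a **pin** for each block, and a private **home** for each flag and each step node other than $(0,1)$. Any remaining nodes are padding. Put
$$A=Rn^4,\qquad \Lambda=An^4,\qquad M=\Lambda n^4,\qquad G=Mn^4.$$
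The weights are as follows, with entries for the same pair added together.

| Descendant $\Rightarrow$ ancestor | Weight |
|---|---|
| pin $\Rightarrow$ its block; block $\Rightarrow$ its arena; arena $\Rightarrow$ hub; hub $\Rightarrow$ any step node | $G$ |
| $(t,0)\Rightarrow$ its home, for a gate step $t$ | $G+9M/2$ |
| any other step node $\Rightarrow$ its home | $G+7M/2$ |
| $(t,\beta)\Rightarrow$ each node of step $t-1$ | $3M$ |
| $(t,\beta)\Rightarrow(i,1-\beta)$, for each input $i$ of gate $t$ | $M$ |
| $f_{t,\beta}\Rightarrow(t,\beta)$ | $M$ |
| $x\Rightarrow$ a step node that pulls $x$ | $n\Lambda$ |
| $x\Rightarrow$ a step node that pushes $x$ | $-\Lambda$ |
| item $\Rightarrow$ its block | $A$ |
| player $v\Rightarrow$ arena $p$ | $A+\pi(v,p)$ |
| block $e\Rightarrow$ user $v$; item $i$ of $e\Rightarrow v$ | $c(v,e)$; $y(v,i)$ |
| $f_{t,\beta}\Rightarrow$ the player and arenas of its signal, and the nodes of step $t-1$ | $1$ |
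| flag $\Rightarrow$ its home | $5/2$ |

Unless listed above, the following pairs have weight 0:

- a step node with a node of an earlier step;
- an arena, player, block, pin, item, or flag with the hub or a step node;
- a flag with an arena;
- a pin or item with the arena or a user of its block.

All other pairs are **forbidden** and have weight $-Gn^4$. Isolating a node is always allowed, so no forbidden edge is ever inserted. The remaining pairs form an acyclic relation.

The sweep order is: homes, pins, arenas, the hub, $(0,1)$, blocks, items, flags, the other step nodes by *decreasing* step, and players.

*The skeleton.* In the first sweep each home adopts its node and each pin attaches to its block. Each arena then adopts its blocks, since this yields at least two edges of weight $G$ rather than one. Likewise the hub adopts the arenas, and then $(0,1)$ adopts the hub.

These edges of weight $G$ persist, because neither endpoint can compensate for losing one. Moreover, a block can keep its pin only by keeping its parent. Hence a block adopted by a player stays with that player until the player is re-attached. An arena also keeps each player below it, since that player's subtree has positive weight to it.

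*The transcript.* Call the ancestors of the hub the **transcript**. We claim that it consists of one correct node from each of the steps $0,\dots,t$, for some $t$, and that all other step nodes are at home.

A step node always chooses to be at home or above the hub, since either is worth about $G$, and it cannot be both. It cannot be above the hub if the other node of its step is. Otherwise its choice is decided by the weights of order $M$, because all smaller contributions total less than $M/2$.

Without its predecessor step, a node collects at most $2M$ and stays at home. With its predecessor, exactly the node carrying the correct NAND value exceeds its threshold. A read node exceeds its threshold when it can adopt its flag.

An inserted gate node remains above its threshold forever. An inserted read node gains $3M$ from the next gate step before its own next turn, so it too remains. By the sweep order, at most one step is inserted per sweep. This proves the claim, subject to the behavior of the flags verified below.

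*Pushing and pulling.* Suppose the last command for $x$ in the transcript is a push. Then every position below the hub is worse for $x$ than a position just above the pushing node, since the loss $\Lambda$ exceeds all gains of order $A$. So $x$ leaves the subtree of the hub.

Suppose instead that it is a pull. One pull outweighs all pushes, so the whole transcript is, up to noise, its best prefix for $x$. The weight $A$ then decides. An item becomes a child of its block, and a player becomes a child of an arena.

Items are visited before step nodes, and players after them. Thus players obey a command in the same sweep, and items in the next. In particular, the items of $Y$ leave after exactly one round.

*Playing and reading.* During an experiment, a participant can adopt within an arena only the unheld blocks that it uses, each with its pin and present items. Its weights to the hub and transcript are the same in all arenas. Its re-attachment is therefore exactly a turn in the game, with the noise on the pin absorbed into the block constant.

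Until step $t$ is inserted, flag $f_{t,\beta}$ leaves home only if it collects all three unit weights. This happens exactly when step $t-1$ is in the transcript and its signal holds. The flag then becomes a child of its player, and a read node is inserted in the same sweep. The following step removes all players and flags from the arenas.

Finally, a sweep with no change would repeat forever, so TNF cannot stop before a terminating program finishes. The designated edge joins the hub to node 1 of the step that produces the last bit. ■

### 3.3 Computing with Small Improvements

The programs of Proposition 1 have polynomial length, but a single experiment can last much longer. From now on $r$ is a large parameter, and $\mathrm{poly}$ denotes a polynomial in $r$.

**Proposition 2**
Fix a Turing machine and a polynomial tape length. There is a polynomial-size game layout with six arenas and at most three users per block, together with two signals, such that the following holds. For each $4\le\ell\le r$ we can compute positive integers $a(v,e)\le2^\ell\,\mathrm{poly}$. Suppose that each player $v$ has an $\varepsilon_v>0$ such that:

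- each block $e$ that it uses has value within $\varepsilon_v/2$ of $\varepsilon_va(v,e)$;
- its six bonuses are within $\varepsilon_v/2$ of a common number.

If the machine halts after $H\le2^{\ell-1}$ steps, then play from an allocation efficiently computable from its input produces a signal. The first signal gives the machine's answer and takes at least $H$ rounds.

**Proof**
*States.* Encode a configuration and an $r$-bit counter as a bit vector. Include bits for "has accepted" and "has rejected," constant bits 0 and 1, auxiliary bits, and the complement of every bit.

Each bit of the next configuration and of the incremented counter has a polynomial-size disjunctive normal form. We evaluate these forms in two half-steps, first the terms and then the disjunctions. This gives states $x_0,x_1,\dots$, where the counter in $x_i$ is $2+\lfloor i/2\rfloor$.

Each bit of $x_i$ equals 1 exactly when $\alpha(x_{i-1})>0$. Here $\alpha$ is an integer affine function that depends only on the bit and the parity of $i$. We may assume $1\le|\alpha|\le W=\mathrm{poly}$ on bit vectors.

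*Intended play.* Arrange the arenas in three **banks**, each with sides 0 and 1. There are four **squads**, each with one player per bit. At time $\tau=1,2,\dots$, squad $\tau\bmod4$ takes its turns. It should enter bank $\tau\bmod3$, with its sides spelling $x_i$ for $i=\lceil\tau/3\rceil$. It finds there the squad that arrived at time $\tau-3$, which spells $x_{i-1}$.

Initially the squads occupy the banks of times $-3,\dots,0$, and all spell $x_0$. The signals say that the "has rejected" or "has accepted" player of squad 1 is on side 1.

*Blocks.* Fix a player $v$ and a bank. The player should enter this bank at the times $\tau$ in one residue class modulo 12. On each side $\beta$ we create the following blocks, used by $v$ and by the stated **helpers**:

- A **reading block** for each bit $u$. Its helpers are player $u$ of the squad arriving at $\tau-3$ and the constant-$\beta$ player of the squad arriving at $\tau+3$.
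- A **key**. Its helper is the constant-$\beta$ player of the squad arriving at $\tau+6$.

Each squad stays for four time units, so two helpers of a block are never in its bank together. Initially, a block is held by a helper if one is in its arena, and is unheld otherwise.

*Values.* Let $\kappa(x)$ be the number given by the lowest $\ell$ counter bits. Until the counter overflows,
$$\tau=6\kappa(x_{i-1})+d,$$
where $d\in[-11,-6]$ depends only on $\tau\bmod 6$. Using the complement bits, write
$$F_\beta(x):=W\bigl(6\kappa(x)+d\bigr)+\beta\,\alpha(x)=k_0+\sum_u k_u\,[x(u)\ne\beta]$$
with integers $k_u\ge0$. Evaluating at a state with counter zero shows that $k_0<0$.

Choose one integer $K\le2^\ell\,\mathrm{poly}$ exceeding every $|k_0|+\sum_uk_u$. For $v$, reading block $u$ has **score** $k_u$, and the key has score $K+k_0$. For helpers, all these blocks have score 0.

Set $a(v,e)=1+L\cdot\text{score}$, where $L$ is two more than twice the number of blocks. All values are positive, so a player takes every available block it uses in its chosen arena. A difference of one in total score outweighs the additive ones and all errors. Hence a player enters the arena of largest available score whenever that arena is unique.

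*Induction.* Suppose play has been as intended before time $\tau$, and consider a player $v$ moving at $\tau$. There are three banks to examine.

**The target bank.** The later helpers from the previous visit left at times $\tau-5$ and $\tau-2$. The squad arriving at $\tau-3$ therefore took exactly the reading blocks with $x_{i-1}(u)=\beta$, and both keys are free. Side $\beta$ has score
$$K+F_\beta(x_{i-1})=K+W\tau+\beta\,\alpha(x_{i-1}).$$

**The current bank.** The helpers arriving at $\tau-1$ took every reading block of $v$ that $v$ did not hold. If $\tau>4$, each side thus scores no more than it did at time $\tau-4$, which is at most $K+W(\tau-3)$. If $\tau\le4$, then $v$ holds no reading block of its own, and the score is below $K$.

**The third bank.** The helpers that arrived at $\tau-2$ hold both keys, so the score is below $K$.

The initial allocation gives these facts for arrivals at non-positive times. The unique best arena is therefore the correct side of the target bank.

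A machine step takes six time units and a round takes four, so the signal needs at least $H$ rounds. It appears while the counter is at most $H+4<2^\ell$. ■

## 4. Overcoming the Noise

Proposition 2 needs values far more precise than the noise level. We now write a program that produces them.

### 4.1 The Instance

Let $[y]_b$ be the multiple of $3^{-b}$ nearest to $y$. For a set $S$ of items, write $y(S)$ for the sum of their values, and call $\sum_{i\in S}[y_i]_b$ its **$b$-digit sum**. The following is proved in the Appendix.

**Proposition 3**
There is $N_0=\mathrm{poly}$ with the following property. Give each of $N_0$ items $d\le3$ independent uniform values in $[-\frac12,\frac12]$. With probability at least $1-2^{-r}$, both tasks below can be solved for all $2\le b\le r$ and all $z\in(3^{-b}\mathbb Z\cap[-3,3])^d$. The solver is one fixed Turing machine. It reads only the $b$-digit roundings and uses polynomial space and $3^{b/2}\,\mathrm{poly}$ steps.

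(a) Find a set whose $b$-digit sum is $z$.

(b) For $d=1$ and $1\le h\le r$, describe an efficiently enumerable list of $3^h\,\mathrm{poly}$ sets. Every $z'\in3^{-b-h}\mathbb Z$ with $|z'-z|<3^{-b}/2$ must be the $(b+h)$-digit sum of a listed set.

We call such a collection of items a **pool**, and its members **grains**.

Take the game of Proposition 2 for a machine that, depending on its input, returns a requested bit of the solver's output, counts, or evaluates a quantified formula. Call its six arenas the **work arenas** and give them bonus 0. We extend the game as follows.

- Each player gets a private **base block** in each work arena.
- Every block in a work arena has constant $3/4$ and contains one pool, with a random value for each user.
- A seventh arena contains a private **ruler** block for each player. It contains five pools and a **unit item** of value 1. With $N=5N_0+4$, its constant is $N$, and the arena's bonus is $1-N$.
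- Every block has one **veto** item per user, of value $-3N$ to that user and 1 to the other users.

No block has more than $N$ items. A block containing the veto of $v$ is negative for $v$, and a ruler without its veto is positive.

Fix a perturbation of magnitude $\sigma$ before drawing the grains. Divide all perturbed values of each player by the perturbed value of its unit item. This changes no decision, and we use these **normalized** values from now on.

The normalized grain values are independent. Each is uniform on an interval whose endpoints are within $2\sigma$ of $\pm\frac12$, and each differs from its unperturbed value by at most $2\sigma$. If there are $N_1$ grain values in all, their joint law is within total variation distance $O(N_1\sigma)$ of the law in Proposition 3.

Put $P=r^3N_1$. The instance is **good** if:

- every pool satisfies Proposition 3;
- for every $b\le r$, every grain value is more than $3^{-b}/P$ away from all odd multiples of $3^{-b}/2$.

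By a union bound, the instance is good with probability $1-O(r^{-2}+N_1\sigma)$. We assume this from now on. An estimate of a grain value with error at most $3^{-b}/P$ then determines its $b$-digit rounding.

Let $g=\lceil\log_3(2NP)\rceil$, and let $J=3^h$ be the least power of 3 that is at least $51NP$. Finally, let $b_0=\lceil C_0\log r\rceil$ for a sufficiently large constant $C_0$.

### 4.2 Measuring and Calibrating

An **offer** to $v$ is a setting of the work blocks of the following kind. In one arena, the base block of $v$ and at most one other block used by $v$ contain no veto, and together they contain at most one grain. All other work blocks contain their vetoes.

The unvetoed blocks are positive. So this is the best work arena for $v$, and its value $X$ lies between $1/5$ and $2.1$.

If the ruler of $v$ contains a set $S$ and no veto, the seventh arena has value $y_0+y(S)$, where $y_0=1+O(\sigma)$. Hence a one-round experiment with $v$ alone tells us that
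$$y_0+y(S)\ge X\qquad\text{or that}\qquad y_0+y(S)\le X.$$
We call this experiment a **comparison**.

A **calibration of length $\ell$** is a choice of grains for the work blocks that meets the hypotheses of Proposition 2 for $\ell$. Base blocks must be positive and are counted as part of the bonuses.

**Proposition 4**
Let $b_0\le b\le r$, and suppose the $b$-digit roundings of the ruler grains are known. Using polynomial time, comparisons, and solver calls with at most $b$ digits, we can estimate $X-y_0$ within $N3^{-b}$ for any offer, and we can find a calibration of length $b-g$.

**Proof**
Let $\delta=3^{-b}$ and $\ell=b-g$. A set of $b$-digit sum $z$ has true sum within $N\delta/2$ of $z$. Binary search over $z\in\delta\mathbb Z\cap[-3,3]$ finds adjacent targets with opposite comparison outcomes. This locates $X-y_0$ within $N\delta$.

Each grain value in a work block, and each constant of a non-base work block, is the difference of two offers. We thus know it within $2N\delta\le3^{-\ell}/P$, and we know the $\ell$-digit roundings of these grains exactly.

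Put $\varepsilon=4N3^{-\ell}$. Then $\varepsilon a(v,e)\le(2/3)^\ell\,\mathrm{poly}\le1$, by the choice of $b_0$. For a non-base block $e$, call the solver with one target per user, namely $\varepsilon a(v,e)$ minus the estimated constant, rounded to $\ell$ digits. For a base block, use the rounded estimate of $y_0-X$, where $X$ is the offer of that block alone with no grains.

In each case the error is at most
$$(N+1)3^{-\ell}/2+2N\delta\le\varepsilon/2.$$
The non-base blocks therefore have the required values. Each bonus plus base block is within $\varepsilon/2$ of $y_0$, and in particular the base blocks are positive. ■

Given a calibration, one experiment runs the machine. Compute the initial allocation of Proposition 2, and assign each player its base block in its initial arena. In every block, include the vetoes of all users other than the intended holder. Let $Y$ consist of the vetoes in the work blocks.

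In the first round each player finds exactly its intended blocks positive, so it enters its intended arena and takes them. The items of $Y$ then disappear while the rulers remain vetoed, and Proposition 2 applies.

### 4.3 Learning One More Digit

Calibration loses $g$ digits of precision. To make progress, we must learn the ruler more accurately than we already know it. The first half of the next proof adapts the standard sequences of measurement theory (Krantz et al. 1971).

**Proposition 5**
Let $b_0\le b<r$. From the $b$-digit roundings of the ruler grains, we can find their $(b+1)$-digit roundings using polynomial time, comparisons, and solver calls with $b$ digits.

**Proof**
Fix a player and an offer $X$ consisting of one empty base block. Let
$$\theta=y_0-X,\qquad\delta=3^{-b},\qquad\eta=N\delta/J,\qquad\Delta=2JN\delta.$$
Comparisons reveal the sign of $\theta+y(S)$. Proposition 4 gives an estimate $\hat\theta$ with error at most $N\delta$. We have $|\hat\theta|\le1$ and $\Delta\le\frac12$.

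For an interval in $[-3,3]$ of length at most $4\Delta$, Proposition 3(b) supplies a polynomial list of subsets of a pool whose true sums come within $\eta$ of every point of the interval. Call this list a **net**. We do not need to know which member is near which point.

After making the comparisons specified below, we use linear programming to find $y',\theta'$ such that:

- $y',\theta'$ agree with all comparison outcomes;
- the unit item has value 1;
- $|y'_i-[y_i]_b|\le\delta/2$ for every grain $i$.

The true values are feasible. Put $e=y'-y$, so that $\sum_i|e_i|\le N\delta$.

*Step 1: Sets with equal rounded sums have nearly equal errors.* Let $U,U'$ have the same $b$-digit sum $Z$, with $|Z|\le1$, and suppose two pools are disjoint from both. In one of these pools take a net for $[-\Delta,\Delta]$. In the other take a net for the interval of radius $2\Delta$ around $-\hat\theta-Z$. To **test** $(U,U')$, compare $U\cup S\cup T$ and $U'\cup S\cup T$ with the offer, for all $S$ in the first net and $T$ in the second. We claim that
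$$|e(U)-e(U')|\le8\eta. \tag{1}$$

Let $D=y(U)-y(U')$, so $|D|\le N\delta$. For $t=0,\dots,J$, the first net contains a set $S_t$ whose sum is within $\eta$ of $t(D-5\eta)$. Then
$$y(U\cup S_t)-y(U'\cup S_{t+1})\ge3\eta.$$
The second net contains a set $T$ such that $-\theta-y(T)$ is within $\eta$ of the midpoint of these two sums. Adding $T$ therefore gives opposite comparison outcomes, and so
$$y'(U)-y'(U')\ge y'(S_{t+1})-y'(S_t).$$
Averaging over $t=0,\dots,J-1$ gives
$$y'(U)-y'(U')\ge\frac{J(D-5\eta)-2\eta-N\delta}{J}\ge D-8\eta.$$
Exchanging $U$ and $U'$ proves (1).

*Step 2: Doubling.* Fix a grain $i$ and two pools not containing it. Two further pools remain for the tests. Let $z_0=[y_i]_b$ and $z_{t+1}=2z_t-k_t$, where $k_t\in\{-1,0,1\}$ keeps $|z_{t+1}|<\frac12$.

Let $U_0=\{i\}$. For $t\ge1$, choose $U_t$ in the first pool with $b$-digit sum $z_t$. For $t\ge0$, choose $V_t$ likewise in the second pool.

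For $t<\lceil\log_2J\rceil$, test $(U_t,V_t)$ and $(U_t\cup V_t,\,U_{t+1})$. In the second test, add the unit item to one side if $k_t\neq0$, so that the rounded sums agree. The unit item has error zero, so (1) yields
$$|2e(U_t)-e(U_{t+1})|\le16\eta.$$
Iterating,
$$|e_i|\le16\eta+N\delta/J=17N\delta/J\le3^{-b-1}/P.$$
Since the instance is good, $[y'_i]_{b+1}=[y_i]_{b+1}$. ■

### 4.4 Proof of the Theorems

The program contains the $b_0$-digit roundings of the *unperturbed* ruler grains as constants. If $2\sigma\le3^{-b_0}/P$, these equal the roundings of the normalized values.

For $b=b_0,\dots,r$, stage $b$ computes a calibration of length $b-g$ by Proposition 4. If $b<r$, it also learns the next digit by Proposition 5.

In stage $b_0$ the program runs the solver with its own gates, since $3^{b_0}=\mathrm{poly}$. In later stages it obtains each output bit of the solver from an experiment, using the calibration of the previous stage. That calibration permits $2^{b-g-2}$ machine steps. This is enough, because $g=O(\log r)$ and $\sqrt3<2$ give
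$$3^{b/2}\,\mathrm{poly}\le2^{b-g-2}\qquad\text{for all }b\ge b_0$$
when $C_0$ is large.

The last calibration has length at least $r/2$. For Theorem 1, a final experiment runs a count lasting between $2^{r/4}$ and $2^{r/3}$ steps. For Theorem 2, it evaluates the given formula, with $r$ at least the square of the formula's length.

It remains to check that the sizes are not circular. The machine solves one pool at a time, so its tape length depends only on $r$. This determines the game, and then $P$, $g$, $J$, and $b_0$. The program makes polynomially many experiments, with polynomial computation between them. By adding dummy experiments we can fix their participants and signals in advance, so it is a polynomial-size program in the sense of Section 3.1. None of these sizes depends on $\sigma$.

Now take $r=\lfloor n^{1/C_1}\rfloor$ for a large constant $C_1$, and $\sigma=n^{-3}$. Then $n$ is large enough for Proposition 1, $\sigma$ meets the bound above, and $R=3N\le n$. Divide the weights by $n^{21}$, which does not affect TNF.

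We have shown that for every fixed perturbation of magnitude at most $n^{-24}$, the construction succeeds with probability $1-O(r^{-2})$ over the grains. This proves Theorem 2. Averaging over the distribution of $\xi$ and fixing a best choice of grains proves Theorem 1. ■

## 5. Conclusions

Noise in the local scores does not by itself guarantee fast convergence of Tree-Node-Fix. Starting from the empty graph, the algorithm can recover the perturbed weights to exponential precision, up to scale, and use them to carry out polynomial-space computations.

Rounding, in contrast, does give a guarantee. If all weights are multiples of $\gamma$ in $[-1,1]$, every sweep except the last gains at least $\gamma$, so there are at most $n^2/\gamma+1$ sweeps. Thus the independence of the noise from the weights is necessary in our theorems, and they do not apply to implementations with a fixed improvement tolerance.

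Our exponent $c$ is small, and the instances are not meant to resemble linguistic data. We leave open whether the lower bound survives a random node order, noise of constant magnitude, or the greedy HTL-FRG initialization of Berant et al. (2015).

## Appendix A. Exact Subset Sums in Small Space

We prove Proposition 3. Logarithmically many random numbers are known to have very dense subset sums (Karmarkar et al. 1986; Lueker 1998). We combine a second-moment argument with the chunk-by-chunk elimination of Blum, Kalai, and Wasserman (2003) and Wagner (2002).

*Reduction to integer vectors.* The balanced ternary digits of a uniform value in $[-\frac12,\frac12]$ are independent and uniform on $\{-1,0,1\}$, and $[y]_b$ is their truncation. Split the first $b$ digits of each value into chunks of lengths $\lceil b/2\rceil$ and $\lfloor b/2\rfloor$. For part (b), take the next $h$ digits as a third chunk.

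Each item now has at most six independent integer coordinates. Coordinate $j$ is uniform on $[-m_j,m_j]$, where $q_j=2m_j+1$ is a power of 3 between $3$ and $3^r$. Split the target in the same way, putting its integer part in the leading chunk. Its coordinates then satisfy $|z_j|\le3q_j\le9m_j$. It suffices to match every coordinate exactly.

*The algorithm.* A level-0 group consists of ten items, and its solution is the set of all ten. Let $K=10(2r+1)^6$. A level-$j$ group consists of $K^2r^3$ **trials**, each containing $2r+1$ disjoint level-$(j-1)$ groups. A pool is a level-6 group. When there are fewer coordinates, we use one of its subgroups.

To match $(z_1,\dots,z_j)$, let $k=\lceil\log_2(q_j+1)\rceil\le2r$. In each trial, recursively find a set $B$ matching $(z_1,\dots,z_{j-1})$ and sets $B_1,\dots,B_k$ matching $(0,\dots,0)$, all in different subgroups. The **candidates** are
$$B\cup\bigcup_{i\in I}B_i,\qquad\emptyset\ne I\subseteq\{1,\dots,k\}.$$
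Return the first candidate, in any trial, whose $j$th coordinate sums to $z_j$.

Every solution has between 10 and $K$ items. The algorithm uses polynomial space and $\max_jq_j\cdot\mathrm{poly}$ steps. For part (b), omit the last search and output the sets $B,B_1,\dots,B_k$ of all trials. These describe the required list and depend only on the first $b$ digits.

*Success probability.* Condition on the first $j-1$ coordinates, and suppose the recursive calls succeed. The $j$th coordinates are still independent and uniform. Write $m=m_j$ and $q=q_j$, and assume $z_j\ge0$ by symmetry.

A sum of ten such coordinates takes each integer value in $[-9m,9m]$ with probability at least $c_0/q$, for an absolute constant $c_0>0$. The sum of the remaining coordinates of a candidate is symmetric, unimodal, and bounded by $Km$ in absolute value. It therefore lies in $[0,m]$ with probability at least $1/(2K)$. Hence each candidate succeeds with probability between $c_0/(2Kq)$ and $1/q$.

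Two distinct candidates both succeed with probability at most $1/q^2$, since one contains an item that the other does not. Let $Z$ count the successes in a trial, and let $\mu=(2^k-1)/q\ge1$. Then
$$\Pr[Z>0]\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac{\bigl(c_0\mu/(2K)\bigr)^2}{\mu+\mu^2}\ge\frac{c_0^2}{8K^2}.$$

The trials are conditionally independent, so all fail with probability at most $\exp(-c_0^2r^3/8)$. There are only $2^{O(r)}$ choices of group, $b$, $h$, and target. A union bound completes the proof. ■
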